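\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Information Cost of Vanishing Control Times for Single-Input Bilinear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
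A single-input bilinear quantum system with a Haar-random control eigenbasis and a rapidly growing drift spectrum $(\lambda_k)$ can be steered in a time that vanishes as the dimension $d$ grows. The field that does so is tailored to the random basis. We ask how many bits about this basis are needed to move the population from a level $m$ to another level within time $T$, up to a fixed small error. The field is unbounded, and the eigenvalues of the control operator are known and rationally independent. The answer is governed by the effective number of unresolved levels, $\cN_m(T)=\sum_{k\ne m}(1+T^2(\lambda_k-\lambda_m)^2)^{-1}$. Every fixed field succeeds with a probability that is exponentially small in $\cN_m(T)$. Conversely, for two fixed levels of a simple spectrum tending to infinity, $\cO(\cN_m(T))$ bits suffice, provided that $\cN_m(T)$ is at most a small multiple of $d$. We also find the order of the transfer time with no information, for adjacent levels of any simple spectrum. It does not tend to zero when levels are added. For fixed levels of $\lambda_k=k^a$ with $a>1/2$, the optimal time with $b\le cd$ bits is of order $(b+1)^{-a}$, uniformly in $d$.
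\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Control time with an unknown control eigenbasis}

Given real numbers $\lambda_1<\dots<\lambda_d$, let $A=i\,\diag(\lambda_1,\dots,\lambda_d)$, with eigenvectors $e_1,\dots,e_d$. We study the system
\begin{equation}\label{EQ_system}
\dot\psi(t)=\big(A+u(t)B\big)\psi(t),\qquad B=PDP^\dagger,\qquad D=i\,\diag(\omega_1,\dots,\omega_d),
\end{equation}
where $P$ is Haar distributed in $U(d)$ and the $\omega_j$ are rationally independent. Controls $u$ are real and piecewise continuous, and no common bound is imposed on their amplitude. This is the isotropic model of Chambrion and Mendico \cite{CM}, conditioned on the eigenvalues of $B$, which are independent of $P$.

It is proved in \cite{CM} that the state-to-state control time $\tau_{SS}^{(d)}$ of \eqref{EQ_system} tends to zero in probability when the spectrum grows rapidly, for instance when $\lambda_k=k^a$ with $a>3/2$. There, $P$ is drawn first, and the control is then chosen with complete knowledge of $P$. This leads to our question: how much must the controller know about $P$ in order to obtain a given control time?

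\subsection{Information Cost and Unresolved Levels}

Conjugation by a diagonal unitary matrix preserves $A$ and the law of $B$. A control that ignores $P$ and starts from an eigenvector of $A$ therefore produces uniformly random relative phases. For this reason we consider population transfers between two levels $m\neq n$. If $U_u$ is the propagator of \eqref{EQ_system} at the final time of $u$, the transition probability is the random variable
\[
p_u=|\langle e_n,U_u e_m\rangle|^2 .
\]
Throughout the paper, $\epsilon\in(0,1/10]$ is a fixed tolerance.

\begin{definition}[Information cost]
The information cost $b_\epsilon(T)$ is the least integer $b\ge0$ for which there exist controls $u_1,\dots,u_{2^b}$, of duration at most $T$ and not depending on $P$, such that
\[
\PP\Big(\max_l p_{u_l}\ge 1-\epsilon\Big)\ge1-\epsilon .
\]
It is $+\infty$ if there is no such $b$. The control time with $b$ bits is $\tau_\epsilon(b)=\inf\{T: b_\epsilon(T)\le b\}$.
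\end{definition}

Thus an observer who knows $P$ sends $b$ bits, and the controller, who knows only $A$ and $D$, selects a field accordingly. We call $\tau_\epsilon(0)$ the \emph{blind} control time. Our estimates involve two spectral quantities,
\[
\cN_m(T)=\sum_{k\le d,\ k\neq m}\frac{1}{1+T^2(\lambda_k-\lambda_m)^2},\qquad
S_m=\sum_{k\le d,\ k\ne m}\frac1{(\lambda_k-\lambda_m)^2}.
\]
The first is a smoothed count of the levels that cannot be distinguished from $\lambda_m$ in time $T$. It decreases in $T$ and behaves like $S_m/T^2$ as $T\to\infty$. We add a superscript $(d)$ when the dimension needs to be displayed.

\subsection{Main results}

The first result is a speed limit that holds in every dimension and for every spectrum.

\begin{theorem}[Speed limit for a fixed control]\label{THE_limit}
Let $u$ be a control of duration at most $T$ that does not depend on $P$. For every $s\in(0,1]$,
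\[
\PP(p_u\ge s)\le\exp\Big(-\frac s3\max\big(\cN_m(T),\cN_n(T)\big)\Big).
\]
In particular, $b_\epsilon(T)\ge\frac15\cN_m(T)-1$.
\end{theorem}

The next two theorems match this limit in two situations, with constants that depend neither on the dimension nor on the spectrum.

\begin{theorem}[Blind control time for adjacent levels]\label{THE_blind}
There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for $|m-n|=1$,
\[
\frac{1}{3\sqrt\epsilon}\sqrt{\max(S_m,S_n)}\le\tau_\epsilon(0)\le C_\epsilon\sqrt{\max(S_m,S_n)} .
\]
The lower bound holds for all $m\ne n$.
\end{theorem}

\begin{theorem}[Information cost of fast transfers]\label{THE_fast}
There is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. If $m\ne n$, $\;T|\lambda_m-\lambda_n|\le1$ and $C_\epsilon\cN_m(T)\le d$, then
\[
\tfrac15\cN_m(T)-1\le b_\epsilon(T)\le C_\epsilon\,\cN_m(T).
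\]
\end{theorem}

When the drifts are truncations of one infinite sequence, as in \cite{CM}, the condition $T|\lambda_m-\lambda_n|\le 1$ can be removed.

\begin{assumption}[Discrete simple spectrum]\label{ASS_discrete}
The numbers $\lambda_1,\dots,\lambda_d$ are the first $d$ terms of a fixed, strictly increasing, unbounded sequence $\Lambda$. The levels $m\neq n$ do not depend on $d$.
\end{assumption}

\begin{theorem}[Trade-off between information and time]\label{THE_tradeoff}
Under Assumption \ref{ASS_discrete}, there is a constant $C=C(\Lambda,m,n,\epsilon)$ such that, for all $d\ge\max(m,n)$ and all $T>0$ with $C\cN_m(T)\le d$,
\[
\tfrac15\cN_m(T)-1\le b_\epsilon(T)\le C\,\cN_m(T).
\]
\end{theorem}

\begin{corollary}[Criterion for a vanishing control time]\label{COR_vanishing}
Under Assumption \ref{ASS_discrete}, let $(b_d)$ be a sequence of nonnegative integers. Then $\tau_\epsilon^{(d)}(b_d)\to0$ if and only if $b_d/S_m^{(d)}\to\infty$.
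\end{corollary}

\subsection{Illustrative Examples: Polynomial and Geometric Spectra}

Fix $m\neq n$ and let $\lambda_k=k^a$ with $a>0$. In this subsection the constants depend on the sequence and on $m,n,\epsilon$. We have $\cN_m(T)\asymp\sum_{k\le d}\min(1,T^{-2}k^{-2a})$. For $T\ge d^{-a}$, this is of order $\min(T^{-1/a},T^{-2})$ if $a>1/2$, of order $T^{-2}\ln(e\,d\min(1,T^2))$ if $a=1/2$, and of order $T^{-2}d^{1-2a}$ if $a<1/2$. Inverting these relations in Theorem \ref{THE_tradeoff} gives a constant $c>0$ such that, for $1\le b+1\le cd$,
\begin{equation}\label{EQ_polynomial}
\tau_\epsilon^{(d)}(b)\asymp
\begin{cases}
(b+1)^{-a}, & a>1/2,\\[2pt]
(b+1)^{-1/2}\sqrt{\ln\big(e\,d/(b+1)\big)}, & a=1/2,\\[2pt]
(b+1)^{-1/2}\,d^{1/2-a}, & 0<a<1/2 .
\end{cases}
\end{equation}

\paragraph{Dimension-free regime ($a>\frac12$).}
This includes the harmonic oscillator and the rotor. At fixed $b$, the order of the control time does not depend on $d$. For $a=2$, the bound of \cite{CM} is $\tau_{SS}^{(d)}=\cO(d^{-1/2})$ in probability. Performing the transfer $m\to n$ in that time costs of order $d^{1/4}$ bits.

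\paragraph{Regime of slowdown ($a\le\frac12$).}
At fixed $b$, the control time diverges with $d$. In all three cases of \eqref{EQ_polynomial}, a number of bits proportional to $d$ gives the time $d^{-a}$, which is the order of the lower bound on $\tau_{SS}^{(d)}$ in \cite{CM}.

\paragraph{Geometric spectrum.}
For $\lambda_k=r^k$ with $r>1$, we have $\cN_m(T)\asymp\ln(1/T)$ for $r^{-d}\le T\le1/2$. Hence $e^{-C(b+1)}\le\tau_\epsilon^{(d)}(b)\le Ce^{-cb}$ for $b+1\le cd$. The blind time is of order one, although $\tau_{SS}^{(d)}$ is exponentially small in $d$.

\subsection{Contribution and relation to earlier work}

The estimates of \cite{AC,Flux,CM,CM2} assume that $B$ is known. They concern exact transfers between arbitrary states, whereas ours concern approximate transfers between two eigenstates. We borrow from Agrachev and Chambrion \cite{AC} the fact that one unbounded field gives access to all the phases in the eigenbasis of $B$.

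The case $b=0$ is a problem of ensemble control \cite{LK,LSR}. For a scalar field, Liang, Boscain and Sigalotti \cite{LBS} obtain transfers between eigenstates despite unknown couplings and dispersed frequencies. They work in a fixed dimension, with an isolated transition frequency and a coupling bounded away from zero. Theorem \ref{THE_blind} uses the knowledge of both spectra, needs no condition on resonances of the drift, and gives the optimal order of the time. The speed limits for robust control in \cite{ZD,BG} rely on a bound on the amplitude. The information bound of Lloyd and Montangero \cite{LM} counts the bits carried by a band-limited pulse, so it requires the time to increase with the information.

The closest result that we know is due to Aaronson and Kuperberg \cite{AK}. They show that detecting an unknown marked state in $\C^d$ with $b$ bits of advice requires of order $\sqrt{d/(b+1)}$ queries, and that this is attained once $b$ exceeds a multiple of $\ln d$. This corresponds to a drift with two distinct eigenvalues, for which $\cN_m(T)\asymp d/T^2$. Their algorithms may use arbitrary gates and ancillas, so their lower bound applies to a stronger model than ours. Our contribution is the dependence on the whole spectrum, and the fact that a single field without ancilla attains it. The quantity $\sqrt{S_m}$ has the form of the cost $(\sum_k t_k^2)^{1/2}$ in the variable-time search of Ambainis \cite{Amb}, and it also appears in search by continuous-time quantum walks \cite{CG,CNR}. The recent optimal query bounds for ground-state problems \cite{SdW,CGWZ} are stated in terms of one energy scale and one overlap.

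The proof of Theorem \ref{THE_limit} applies a standard curvature identity, of Bochner--Kodaira type, to the transition amplitude. The blind protocol uses the eigenvalue anholonomy discovered by Cheon \cite{Cheon}, whose rank-one version Tanaka and Miyamoto \cite{TM} proposed for state manipulation. We combine it with a locally adapted speed in the spirit of Roland and Cerf \cite{RC}. The difficulty is to choose that speed without knowing where the eigenvalue is. The protocol of Section \ref{SEC_slow} uses the critical coupling of Childs and Goldstone \cite{CG} on many vertices at once.

\subsubsection{Plan of the paper}

Section \ref{SEC_prelim} reduces the field to a diagonal potential and gives two probabilistic estimates. Section \ref{SEC_limit} proves the lower bounds. Section \ref{SEC_time} constructs three protocols and completes the proofs. Section \ref{SEC_discussion} summarizes them and lists what is not proved here.

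\section{Mathematical Framework and Preliminaries}\label{SEC_prelim}

Inner products are linear in the second argument, and matrices carry the operator norm. Unless otherwise stated, $c$, $C$ and the constants in $\cO(\cdot)$ are absolute.

\subsection{Diagonal potentials}

In the eigenbasis of $B$, the drift is $iH$, where
\[
H=P^\dagger\diag(\lambda_1,\dots,\lambda_d)P=\sum_k\lambda_k\phi_k\phi_k^\dagger,\qquad\phi_k=P^\dagger e_k .
\]
The basis $(\phi_k)$ is Haar distributed, and the task is to steer $\phi_m$ to $\phi_n$ up to a phase. Following \cite{CM}, we call the coordinates in the eigenbasis of $B$ \emph{vertices}. For a set $J$ of vertices, $\Pi_J$ is the coordinate projection onto $\C^J$.

\begin{lemma}\label{LEM_potential}
Let $W$ be a bounded, piecewise continuous function from $[0,T]$ to the real diagonal matrices, and let $\eta>0$. There is a control $u$ of duration $T$ such that, for every $P$, the matrix $P^\dagger U_uP$ is within $\eta$ of the propagator of $\dot\psi=i(H+W(t))\psi$.
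\end{lemma}

\begin{proof}
As the step $h$ tends to zero, the ordered product of the factors $e^{ihW(jh)}e^{ihH}$ converges to this propagator. By Kronecker's theorem, each $e^{ihW(jh)}$ is arbitrarily close to some $e^{\theta D}$ with $\theta\in\R$. The control $u=\theta/h'$, applied for a time $h'$ taken from the free step, produces $e^{ih'H+\theta D}$. This tends to $e^{\theta D}$ as $h'\to0$. All these approximations are uniform in $P$, because $\|H\|=\max_k|\lambda_k|$.
\end{proof}

It is therefore enough to construct potentials $W$. We shall also use that, for a Hermitian matrix $H'$ and a real number $\mu$,
\begin{equation}\label{EQ_quasimode}
\|e^{itH'}\psi-e^{it\mu}\psi\|\le|t|\,\|(H'-\mu)\psi\| .
\end{equation}

\subsection{Weighted sums on the sphere}

\begin{lemma}\label{LEM_moments}
Let $X$ be uniform on the unit sphere of $\C^{d'}$ and let $q_k=d'|X_k|^2$. For $c\in\R^{d'}$ and $r\ge1$,
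\[
\Big\|\sum_kc_k(q_k-1)\Big\|_{L^r}\le C\big(\sqrt r\,\|c\|_2+r\|c\|_\infty\big).
\]
\end{lemma}

\begin{proof}
We can write $q_k=E_k/\bar E$, where the $E_k$ are independent standard exponential variables and their average $\bar E$ is independent of $(q_k)$. If $\hat c$ is the average of the $c_k$, then
\[
\bar E\sum_kc_k(q_k-1)=\sum_k(c_k-\hat c)(E_k-1).
\]
By Bernstein's inequality \cite[Theorem 2.8.2]{Ver}, the modulus of the right-hand side exceeds $t$ with probability at most $2\exp(-C^{-1}\min(t^2/\|c\|_2^2,\,t/\|c\|_\infty))$. Integration gives the stated bound for its $L^r$ norm. We conclude by independence and $\|\bar E\|_{L^r}\ge1$.
\end{proof}

\subsection{Selection of vertices}

The message sent to the controller will be a set of vertices. Put $\phi_\pm=(\phi_m\pm\phi_n)/\sqrt2$, and let $\Pi_V$ be the projection onto $V=\mathrm{span}(\phi_m,\phi_n)$. Given $K\ge1$, call a vertex $j$ \emph{good} if
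\[
K\le d|\phi_+(j)|^2\le K+1\quad\mbox{and}\quad d|\phi_-(j)|^2\le1 .
\]
For a real family $c=(c_k)_{k\neq m,n}$, write $R_c=\sum_{k\ne m,n}c_k\phi_k\phi_k^\dagger$ and $\bar c=\frac1d\sum_{k\neq m,n}c_k$.

\begin{lemma}\label{LEM_selection}
There is an integer $M=M(K,\epsilon)$ with the following property. Let $N\ge M$ and $d\ge MN$, and fix at most twelve deterministic families $c$. With probability at least $1-\epsilon$, there are $N$ good vertices in $\{1,\dots,MN\}$, and the set $J$ of the first $N$ of them satisfies, for each of these families,
\begin{equation}\label{EQ_compression}
\|\Pi_JR_c\Pi_J-\bar c\,\Pi_J\|\le\frac Cd\big(\sqrt N\|c\|_2+N\|c\|_\infty\big).
\end{equation}
The constant $C$ does not depend on $K$.
\end{lemma}

\begin{proof}
The pair $(\phi_+,\phi_-)$ has the law of two columns of a Haar matrix. Its four coordinates at two given vertices, multiplied by $\sqrt d$, converge in law to independent standard complex Gaussian variables \cite[Section 2.4]{CM}. Hence a given vertex is good with a probability tending to some $\pi_K>0$, and two given vertices are good with a probability tending to $\pi_K^2$. By exchangeability, the proportion of good vertices among the first $MN$ has mean $\pi_K+o(1)$ and variance $o(1)$ as $M\to\infty$, uniformly in $N$ and $d\ge MN$. For large $M$, it exceeds $1/M$ with probability at least $1-\epsilon/2$.

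Now condition on $\phi_\pm$. This fixes $J$, and the other $\phi_k$ form a Haar basis of $V^\perp$. For a unit vector $x\in\C^J$,
\[
\langle x,R_cx\rangle=\frac{1-\|\Pi_Vx\|^2}{d-2}\sum_kc_kq_k,
\]
with $(q_k)$ as in Lemma \ref{LEM_moments} for $d'=d-2$. We have $\|\Pi_Vx\|^2\le(K+2)N/d$ and $|\sum_kc_k|\le\sqrt d\|c\|_2$. The conditional mean of $\langle x,R_cx\rangle$ thus differs from $\bar c$ by at most $CKNd^{-3/2}\|c\|_2$. This is at most $C\sqrt N\|c\|_2/d$ if $M\ge K^2$.

By Lemma \ref{LEM_moments} with $r=6N$ and Markov's inequality, $|\langle x,R_cx\rangle-\bar c|$ is bounded by the right-hand side of \eqref{EQ_compression}, except with probability $e^{-6N}$. The unit sphere of $\C^J$ has a $\frac14$-net with at most $81^N$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. So \eqref{EQ_compression} fails with probability at most $81^Ne^{-6N}\le e^{-N}$. It remains to require $12e^{-M}\le\epsilon/2$.
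\end{proof}

The set $J$ is described by $MN$ bits. The restrictions $\gamma_\pm=\Pi_J\phi_\pm$ satisfy
\begin{equation}\label{EQ_gamma}
\frac{KN}d\le\|\gamma_+\|^2\le\frac{(K+1)N}d,\qquad\|\gamma_-\|^2\le\frac Nd .
\end{equation}

\section{The speed limit for a fixed control}\label{SEC_limit}

Since $\cN_m$ and $\cN_n$ are decreasing, we may assume that $u$ has duration exactly $T$. Let $U(t,t')$ be the propagator from $t'$ to $t$, and put
\[
U=U(T,0),\qquad\psi(t)=U(t,0)e_m,\qquad f=U_{nm},\qquad p=|f|^2 .
\]
These are smooth functions of $P$.

\subsection{Integration by parts on the unitary group}

\begin{proposition}\label{PRO_parts}
For every smooth nondecreasing function $\Psi$ on $\R$ with $\Psi(0)=0$,
\[
\cN_n(T)\,\E[\Psi(p)]\le3\,\E[\Psi'(p)] .
\]
\end{proposition}

\begin{proof}
For $X\in\mathfrak u(d)$ let $\partial_Xg(P)=\frac{d}{d\theta}g(e^{\theta X}P)|_{\theta=0}$, and extend $X\mapsto\partial_X$ by complex linearity to all matrices. Each $\partial_X$ is a derivation, and
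\[
\E[\partial_Xg]=0,\qquad\partial_X\bar g=-\overline{\partial_{X^\dagger}g},\qquad[\partial_X,\partial_Y]=-\partial_{[X,Y]} .
\]
For a unitary matrix $Z$, the propagator of the pair $(A,ZBZ^\dagger)$ is the conjugate by $Z$ of the propagator of $(Z^\dagger AZ,B)$. Duhamel's formula gives
\begin{equation}\label{EQ_Duhamel}
\partial_XU=[X,U]+\int_0^TU(T,t)\,[A,X]\,U(t,0)\,dt .
\end{equation}

Fix $k\neq n$. Let $\partial_+$ correspond to $X=e_ne_k^\dagger$ and $\partial_-$ to $X=e_ke_n^\dagger$. Then $[\partial_-,\partial_+]$ corresponds to $e_ne_n^\dagger-e_ke_k^\dagger$, which commutes with $A$. By \eqref{EQ_Duhamel},
\begin{align}
[\partial_-,\partial_+]f&=(1+\delta_{km})f,\label{EQ_weight}\\
\partial_+f&=\psi_k(T)-\delta_{km}U_{nn}+i(\lambda_n-\lambda_k)\int_0^TU(T,t)_{nn}\,\psi_k(t)\,dt .\label{EQ_gradient}
\end{align}

Write $\Psi(x)=x\Phi(x)$ with $\Phi$ smooth, and let $h=\Phi(p)\bar f$. Then
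\[
\partial_\pm h=-\Psi'(p)\,\overline{\partial_\mp f}+\Phi'(p)\bar f^{\,2}\,\partial_\pm f .
\]
We multiply \eqref{EQ_weight} by $h$ and integrate by parts. The terms containing $\Phi'$ cancel, which leaves
\begin{equation}\label{EQ_curvature}
(1+\delta_{km})\,\E[\Psi(p)]=\E\big[\partial_+h\,\partial_-f-\partial_-h\,\partial_+f\big]=\E\big[\Psi'(p)\big(|\partial_+f|^2-|\partial_-f|^2\big)\big].
\end{equation}
The Cauchy--Schwarz inequality applied to \eqref{EQ_gradient} gives
\[
|\partial_+f|^2\le(1+\delta_{km})\big(1+T^2(\lambda_k-\lambda_n)^2\big)\,a_k,\qquad
a_k=|\psi_k(T)|^2+\delta_{km}+\frac1T\int_0^T|\psi_k|^2dt .
\]
Since $\Psi'\ge0$, identity \eqref{EQ_curvature} yields
\[
\frac{\E[\Psi(p)]}{1+T^2(\lambda_k-\lambda_n)^2}\le\E[\Psi'(p)\,a_k].
\]
We sum over $k\neq n$ and use $\sum_ka_k\le3$.
\end{proof}

\subsection{Exponential tail and lower bounds}

\begin{proof}[Proof of Theorem \ref{THE_limit}]
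Let $\kappa=\cN_n(T)/3$ and $0<s'<s$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,s']$ and to $0$ on $[s,\infty)$. Let $g(x)=\int_0^x\chi$. For $\Psi=e^{\kappa g}-1$, Proposition \ref{PRO_parts} reads
\[
\E\big[(1-\chi(p))\,e^{\kappa g(p)}\big]\le1 .
\]
Hence $\PP(p\ge s)\le e^{-\kappa s'}$, and we let $s'\to s$. The bound with $\cN_m$ follows by applying this to $U^\dagger$, which is the propagator of $(-A,-B)$ for the control $u(T-\cdot)$.

If $b=b_\epsilon(T)$ is finite, the union bound gives
\begin{equation}\label{EQ_union}
1-\epsilon\le2^b\exp\Big(-\frac{1-\epsilon}3\max\big(\cN_m(T),\cN_n(T)\big)\Big).
\end{equation}
Since $1-\epsilon\ge1/2$, we obtain $b+1\ge\cN_m(T)/(6\ln2)\ge\cN_m(T)/5$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{THE_blind}]
If $b_\epsilon(T)=0$, then \eqref{EQ_union} gives $\cN_m(T)\le3\epsilon/(1-\epsilon)^2\le4\epsilon\le2/5$. Each term $1/(1+x)$ of $\cN_m(T)$ is then at most $2/5$, hence at least $3/(5x)$. Therefore $3S_m/(5T^2)\le4\epsilon$, so that $T\ge\frac13\sqrt{S_m/\epsilon}$. The same holds for $S_n$.
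\end{proof}

\begin{remark}\label{REM_many}\em
Formula \eqref{EQ_Duhamel} holds for any control term $PD(t)P^\dagger$ with $D(t)\in\mathfrak u(d)$. The lower bounds therefore remain true with any number of inputs, when all the control operators are conjugated by the same unknown $P$.
\end{remark}

\section{Time estimates}\label{SEC_time}

\subsection{Time estimates without information}\label{SEC_blind}

We prove the upper bound in Theorem \ref{THE_blind} for $n=m+1$. The opposite transfer is obtained by running the same schedule backwards. The potential acts on the first vertex only, $W(t)=w(t)e_1e_1^\dagger$, and it moves one eigenvalue across the gap $(\lambda_m,\lambda_n)$.

Let $\Delta=\lambda_n-\lambda_m$. We parametrize the gap by
\[
z(\sigma)=\lambda_m+\frac{\Delta}{1+e^{-\sigma}},\qquad\rho(\sigma)=z'(\sigma)=\frac{(z-\lambda_m)(\lambda_n-z)}{\Delta},\qquad\sigma\in\R .
\]
Then $|\rho'|\le\rho$ and $\frac14\Delta e^{-|\sigma|}\le\rho\le\Delta e^{-|\sigma|}$. The distance from $z$ to the spectrum lies between $\rho$ and $2\rho$. With $q_k=d|\phi_k(1)|^2$, define
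\[
F(\sigma)=\sum_k\frac{q_k}{\lambda_k-z(\sigma)},\qquad G=F'=\rho\sum_k\frac{q_k}{(\lambda_k-z)^2}.
\]
Let $\bar F$ and $\bar G$ be the deterministic functions obtained by replacing each $q_k$ by $1$. The properties of $\rho$ give
\begin{equation}\label{EQ_G}
|G'|\le3G,\qquad|\bar G'|\le3\bar G,\qquad\rho\,\bar G\ge\tfrac14 .
\end{equation}
Almost surely, $F$ and $\bar F$ are increasing diffeomorphisms of $\R$. Define $\sigma(s)$ by $F(\sigma(s))=\bar F(s)$. The controller will apply $w=-d/\bar F(s)$, aiming at the energy $z(s)$, and the true eigenvalue will be $z(\sigma(s))$. We first bound the discrepancy.

\begin{lemma}\label{LEM_distortion}
There are constants $\delta,C_\epsilon>0$ depending only on $\epsilon$, and an event $\cG$ of probability at least $1-\epsilon/2$, such that $q_m,q_n\ge\delta$ and $G\ge\delta\bar G$ on $\cG$, and
\[
\E\big[\mathbf 1_\cG\,e^{7|\sigma(s)-s|}\big]\le C_\epsilon\qquad\mbox{for all }s\in\R .
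\]
\end{lemma}

\begin{proof}
Write $q_k=E_k/\bar E$ as in Lemma \ref{LEM_moments}. By the strong law of large numbers, the partial averages of an infinite sequence of independent exponential variables have an almost surely positive infimum. Also $\PP(\bar E>x)\le1/x$. So there is $\delta=\delta(\epsilon)\in(0,1)$ such that, with probability at least $1-\epsilon/2$, all partial averages of the two sequences $q_m,q_{m-1},\dots$ and $q_n,q_{n+1},\dots$ are at least $\delta$. Call this event $\cG$. The weights $(\lambda_k-z)^{-2}$ decrease along both sequences, so Abel summation gives $G\ge\delta\bar G$ on $\cG$.

Let $\ell\ge1$. Let $s_0$ and $s_1$ be points of $[s,s+\ell]$ that are respectively closest to and farthest from $0$. Then $\rho(s_0)/\rho(s_1)\ge e^{\ell/2}/4$. If $\cG$ holds and $\sigma(s)>s+\ell$, then $F(s+\ell)<\bar F(s)$, and so
\[
\bar F(s_0)-F(s_0)>\big[\bar F(s_0)-\bar F(s)\big]+\big[F(s+\ell)-F(s_0)\big]\ge\delta\int_s^{s+\ell}\bar G .
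\]
By \eqref{EQ_G},
\[
\int_s^{s+\ell}\bar G\ge c\max_{[s,s+\ell]}\bar G\ge c\sqrt{\bar G(s_0)\bar G(s_1)}\ge\frac c4\,e^{\ell/4}\sqrt{\bar G(s_0)/\rho(s_0)} .
\]
The last square root is the $\ell^2$ norm of the deterministic coefficients $1/(\lambda_k-z(s_0))$. Lemma \ref{LEM_moments} with $r=32$ and Markov's inequality give
\[
\PP\big(\cG\cap\{\sigma(s)>s+\ell\}\big)\le C\delta^{-32}e^{-8\ell}.
\]
The same argument on $[s-\ell,s]$, applied to $F(s_0)-\bar F(s_0)$, bounds the probability of $\cG\cap\{\sigma(s)<s-\ell\}$. The two tail bounds imply the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{THE_blind}]
\emph{The schedule.} Let $K\ge4$ and $S=S_m+S_n$. Define $L>0$ by $e^L=K\Delta\sqrt S$. The parameter $s$ runs from $-L$ to $L$ according to
\[
\dot s=\nu(s)\rho(s),\qquad\nu(s)=K^{-1}e^{(|s|-L)/2},
\]
and $w=-d/\bar F(s)$. This does not depend on $P$. The possible pole of $w$ is treated in the last step. We have $\int_{-L}^L\nu\le4/K$, and the duration is
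\[
\int_{-L}^L\frac{ds}{\nu\rho}\le\frac{16Ke^L}{\Delta}=16K^2\sqrt S .
\]

\emph{The adiabatic error.} As functions of $\sigma$, let
\[
Q=\rho\,(H-z)^{-1},\qquad v=\frac{Qe_1}{\|Qe_1\|},\qquad y=Qv' .
\]
We have $\|Q\|\le1$, $\;Q'=(\rho'/\rho)Q+Q^2$ and $v'=Qv-\langle v,Qv\rangle v$. Thus $\|y\|\le1$ and $\|y'\|\le C$. Put $H_w=H+we_1e_1^\dagger$, and take $\sigma=\sigma(s)$. Then $w\langle e_1,(H-z)^{-1}e_1\rangle=-1$. Moreover $\langle e_1,y\rangle=\langle Qe_1,v'\rangle=0$. These two identities give
\[
(H_w-z)v=0,\qquad(H_w-z)y=\rho\,v' .
\]
Set $\alpha=\dot\sigma/\rho(\sigma)$ and $\tilde\psi=v-i\alpha y$. Then
\[
\frac{d\tilde\psi}{dt}-i(H_w-z)\tilde\psi=-i\frac{d(\alpha y)}{dt}.
\]
Up to a phase, the evolution therefore sends $v(\sigma(-L))$ to $v(\sigma(L))$ with an error at most
\[
\mathcal E=\alpha|_{s=-L}+\alpha|_{s=L}+\int_{-L}^L\Big\|\frac{d(\alpha y)}{ds}\Big\|\,ds .
\]
On $\cG$, the estimates \eqref{EQ_G} give
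\[
\sigma'(s)=\frac{\bar G(s)}{G(\sigma)}\le\frac{e^{3|\sigma-s|}}{\delta},\qquad
\alpha=\nu(s)\,\frac{\bar G(s)\rho(s)}{G(\sigma)\rho(\sigma)}\le\frac{\nu(s)\,e^{4|\sigma-s|}}\delta,\qquad
\Big|\frac{d\ln\alpha}{ds}\Big|\le5+4\sigma' .
\]
Hence $\|d(\alpha y)/ds\|\le C\delta^{-2}\nu(s)e^{7|\sigma-s|}$. By Lemma \ref{LEM_distortion}, $\E[\mathbf 1_\cG\,\mathcal E]\le C_\epsilon/K$.

\emph{The endpoints.} At $s=-L$, the number $x=z(\sigma)-\lambda_m$ satisfies $x\le\Delta e^{\sigma}\le e^{|\sigma-s|}/(K\sqrt S)$. By Lemma \ref{LEM_distortion}, $x\le(KS)^{-1/2}$ on $\cG$, apart from an event of probability at most $C_\epsilon/K$. In that case $x\le\frac12|\lambda_k-\lambda_m|$ for all $k\neq m$, and
\[
1-|\langle\phi_m,v\rangle|^2\le\frac{x^2}{q_m}\sum_{k\neq m}\frac{q_k}{(\lambda_k-z)^2}\le\frac4{\delta KS}\sum_{k\ne m}\frac{q_k}{(\lambda_k-\lambda_m)^2}.
\]
The right-hand side has mean at most $4/(\delta K)$. The same estimate compares $v$ with $\phi_n$ at $s=L$. By Markov's inequality, for $K$ large in terms of $\epsilon$, the adiabatic error and the two endpoint errors add up to at most $\epsilon/4$ with probability at least $1-3\epsilon/4$.

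\emph{The pole.} The function $\bar F$ has a single zero. We delete from the schedule the values of $s$ within distance $h$ of it, which makes $w$ bounded and piecewise continuous. The estimates above apply to the remaining pieces. The only additional error is the variation of $\tilde\psi$ across the deleted interval. Since $\tilde\psi$ is continuous in $s$, this tends to zero almost surely as $h\to0$. For a small deterministic $h$, it is at most $\epsilon/4$ with probability at least $1-\epsilon/4$. Lemma \ref{LEM_potential} concludes the proof.
\end{proof}

\subsection{Time estimates for fast transfers}\label{SEC_fast}

On a short time interval the levels $m$ and $n$ are almost degenerate. A constant potential on the good vertices then shifts the energy of $\phi_+$ and leaves that of $\phi_-$ almost unchanged.

\begin{proof}[Proof of Theorem \ref{THE_fast}]
Only the upper bound remains. Let $K$ be large. A translation of the spectrum changes only a global phase, so we assume that $\lambda_m=0$. We use a control of duration $T/K$, and we choose the unit of time so that $T/K=1$. Then $|\lambda_n|\le1/K$ and $\cN_m(1)\le K^2\cN_m(T)$. Let $M=M(K,\epsilon)$ and $N=\max(M,\lceil\cN_m(1)\rceil)$. The term $k=n$ shows that $\cN_m(T)\ge1/2$. So once $K$ is fixed in terms of $\epsilon$, we have $MN\le C_\epsilon\cN_m(T)\le d$.

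Let $R=R_c$ and $R'=R_{c'}$, where $c_k=\lambda_k/(1+\lambda_k^2)$ and $c_k'=1/(1+\lambda_k^2)$. Then
\[
HR=I-\Pi_V-R',\qquad R^2+R'^2=R' .
\]
Both families are bounded by $1$, and $\|c\|_2^2+\|c'\|_2^2=\sum_kc'_k\le N$. We work on the event of Lemma \ref{LEM_selection}. There,
\[
\Pi_JR\Pi_J=\bar c\,\Pi_J+\Xi,\qquad\|\Xi\|\le CN/d,\qquad\|\Pi_JR'\Pi_J\|\le CN/d .
\]
Choose a deterministic $\theta=\frac{\pi d}{KN}(1+\cO(1/K))$ with $\theta\bar c\ne1$. The potential is $W=w\Pi_J$, where $1/w=1/\theta-\bar c$.

Since $\|\theta\Xi\|\le C/K$, we can define
\[
x_\pm=(\theta^{-1}+\Xi)^{-1}\gamma_\pm\in\C^J,\qquad\psi_\pm=\phi_\pm-Rx_\pm .
\]
Then $\Pi_J\psi_\pm=x_\pm/w$, and therefore
\[
(H+W)\psi_\pm=H\phi_\pm+\Pi_Vx_\pm+R'x_\pm .
\]
By \eqref{EQ_gamma}, $\|x_\pm\|\le C\sqrt{d/(KN)}$ and $\|x_\pm-\theta\gamma_\pm\|\le CK^{-1}\sqrt{d/(KN)}$. It follows that
\[
\|Rx_\pm\|^2+\|R'x_\pm\|^2=\langle x_\pm,R'x_\pm\rangle\le C/K .
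\]
For $x\in\C^J$ we have $\Pi_Vx=\langle\gamma_+,x\rangle\phi_++\langle\gamma_-,x\rangle\phi_-$. Using \eqref{EQ_gamma} again, we get $\Pi_Vx_+=\pi\phi_++\cO(K^{-1/2})$ and $\Pi_Vx_-=\cO(K^{-1/2})$. Finally, $\|H\phi_\pm\|\le1/K$. Hence the vectors
\[
\psi_\pm-\phi_\pm,\qquad(H+W-\pi)\psi_+,\qquad(H+W)\psi_-
\]
are all $\cO(K^{-1/2})$. By \eqref{EQ_quasimode}, $e^{i(H+W)}\phi_\pm=\mp\phi_\pm+\cO(K^{-1/2})$, and so
\[
e^{i(H+W)}\phi_m=-\phi_n+\cO(K^{-1/2}).
\]
We fix $K$ so that the error is at most $\epsilon/2$. The potential depends on $P$ only through $J$, which takes at most $2^{MN}$ values. Lemma \ref{LEM_potential} gives $b_\epsilon(T)\le MN$.
\end{proof}

\subsection{Time estimates for slow transfers}\label{SEC_slow}

If $S_m^{(d)}\to\infty$, the two protocols above miss the range $1\ll T\ll\sqrt{S_m}$. In this range we pass through an intermediate state built from distant levels. It is brought into resonance first with $\lambda_m$ and then with $\lambda_n$.

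\begin{proposition}\label{PRO_slow}
Under Assumption \ref{ASS_discrete}, there is $M_1=M_1(\Lambda,m,n,\epsilon)\geq 1$ such that, for every $d$ and every integer $N$ with $M_1\le N\le S_m/M_1$,
\[
b_\epsilon\big(\sqrt{S_m/N}\big)\le M_1N .
\]
\end{proposition}

\begin{proof}
In this proof the constants may depend on $\Lambda,m,n$, but not on the parameter $K\ge20$. Put $S=S_m$ and $\Omega=\sqrt{KN/(2S)}$. We write $o(1)$ for quantities that tend to zero as $S/N\to\infty$ with $K$ fixed, and $\eta$ for quantities of the form $CK^{-1/2}+o(1)$. In particular $\Omega=o(1)$. Since $S\le Cd$, Lemma \ref{LEM_selection} applies when $M_1$ is large.

\emph{Spectral sums.} Let $z,z'$ be complex numbers in a small fixed neighbourhood of $\{\lambda_m,\lambda_n\}$. For $k\neq m,n$, the ratio $(\lambda_k-\lambda_m)/(\lambda_k-z)$ is bounded. It tends to $1$ as $k\to\infty$, uniformly in $z$. As $S\to\infty$, any fixed number of terms is negligible, and therefore
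\begin{equation}\label{EQ_sums}
\sum_{k\ne m,n}\frac1{(\lambda_k-z)(\lambda_k-z')}=S\,(1+o(1)).
\end{equation}
Let $R(z)=\sum_{k\neq m,n}(\lambda_k-z)^{-1}\phi_k\phi_k^\dagger$ and $\bar r(z)=\frac1d\sum_{k\ne m,n}(\lambda_k-z)^{-1}$. For $l\in\{m,n\}$, define $w_l$ by $1/w_l=-\bar r(\lambda_l)$. If $\bar r(\lambda_l)=0$, take $w_l=d$ instead.

Fix $l$ and a sign, and put $\mu=\lambda_l\pm\Omega$ and $\zeta=\mu+i\Omega$. We apply Lemma \ref{LEM_selection} to the families
\[
\frac1{\lambda_k-\mu},\qquad\Big(\frac1{\lambda_k-\mu}-\frac1{\lambda_k-\lambda_m}\Big)^2,\qquad\frac1{|\lambda_k-\zeta|^2}.
\]
There are twelve of them in all. For each, the right-hand side of \eqref{EQ_compression} is at most $C\sqrt{NS}/d\le CK^{-1/2}\Omega S/d$. Together with \eqref{EQ_sums}, this shows that with probability at least $1-\epsilon$, for all unit vectors $y\in\C^J$,
\begin{align}
y/w_l+\Pi_JR(\mu)y&=\pm\frac{\Omega S}d\big(y+\cO(\eta)\big),\label{EQ_a}\\
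\|(R(\mu)-R(\lambda_m))y\|^2&=o(1)\,S/d,\label{EQ_b}\\
\|(H-\zeta)^{-1}y\|^2&\ge S/(2d).\label{EQ_c}
\end{align}

\emph{Approximate eigenvectors.} Define
\[
x=\gamma_+/\|\gamma_+\|,\qquad\chi=\sqrt{d/S}\,R(\lambda_m)x .
\]
These depend neither on $l$ nor on the sign. By \eqref{EQ_gamma}, both $\Pi_J\phi_m$ and $\Pi_J\phi_n$ are of the form $\Omega\sqrt{S/d}\,(x+\cO(\eta))$. If $l'$ is the element of $\{m,n\}$ other than $l$, then
\[
(H-\mu)^{-1}=R(\mu)\mp\Omega^{-1}\phi_l\phi_l^\dagger+\cO(1)\,\phi_{l'}\phi_{l'}^\dagger .
\]
With \eqref{EQ_b}, this gives
\begin{equation}\label{EQ_trial}
\sqrt{d/S}\,(H-\mu)^{-1}x=\chi\mp\phi_l+\cO(\eta).
\end{equation}
Let $H_l=H+w_l\Pi_J$ and $\xi=x/w_l+\Pi_J(H-\mu)^{-1}x$. In $\xi$, the contribution of $\phi_l$ cancels the main term of \eqref{EQ_a}. Thus
\[
(H_l-\mu)(H-\mu)^{-1}x=w_l\,\xi,\qquad\|\xi\|\le\eta\,\Omega S/d .
\]

Since $w_l$ may be large, we remove this residual by a correction. The operator $\Gamma=1/w_l+\Pi_J(H-\zeta)^{-1}\Pi_J$ on $\C^J$ satisfies $\mathrm{Im}\langle y,\Gamma y\rangle=\Omega\|(H-\zeta)^{-1}y\|^2$, so it is invertible. Let $y=\Gamma^{-1}\xi$ and $a=(H-\zeta)^{-1}y$. By \eqref{EQ_c},
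\[
\Omega\|a\|^2\le\|y\|\,\|\xi\|\le\sqrt{2d/S}\,\|a\|\,\|\xi\|,
\]
so that $\sqrt{d/S}\,a=\cO(\eta)$. Moreover $(H_l-\mu)a=w_l\xi+i\Omega a$. By \eqref{EQ_trial}, the vector $\psi=\sqrt{d/S}\,\big((H-\mu)^{-1}x-a\big)$ satisfies
\[
\psi=\chi\mp\phi_l+\cO(\eta),\qquad\|(H_l-\mu)\psi\|\le\eta\,\Omega .
\]

\emph{The transfer.} Let $U_l=\exp\big(\frac{i\pi}{2\Omega}(H_l-\lambda_l)\big)$. By \eqref{EQ_quasimode}, $U_l(\chi\mp\phi_l)=\pm i(\chi\mp\phi_l)+\cO(\eta)$. Taking the sum and the difference over the two signs gives
\[
U_l\phi_l=-i\chi+\cO(\eta),\qquad U_l\chi=-i\phi_l+\cO(\eta).
\]
Hence $U_nU_m\phi_m=-\phi_n+\cO(\eta)$. The total duration is $\pi/\Omega\le\sqrt{S/N}$, and the two potentials depend on $P$ only through $J$. We choose first $K$ and then $M_1\ge M(K,\epsilon)$ large enough for the error to be at most $\epsilon/2$. Lemma \ref{LEM_potential} concludes the proof.
\end{proof}

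\subsection{The full trade-off}

\begin{proof}[Proof of Theorem \ref{THE_tradeoff}]
The lower bound is contained in Theorem \ref{THE_limit}. The constants below depend on $\Lambda,m,n,\epsilon$.

For $k$ between $m$ and $n$, a termwise comparison gives $S_k\le CS_m$. We concatenate the $|m-n|$ blind transfers of Theorem \ref{THE_blind}, with a smaller tolerance. The errors in norm add up, and so do the failure probabilities. This gives a constant $C_1\ge1$ such that $b_\epsilon(T)=0$ for $T\ge C_1\sqrt{S_m}$.

Let $C_2=M_1C_1^2$ and $T_1=\sqrt{2C_2M_1}$. If $T_1\le T<C_1\sqrt{S_m}$, put $N=\lceil C_2S_m/T^2\rceil$. Then
\[
M_1\le N\le2C_2S_m/T^2\le S_m/M_1,\qquad\sqrt{S_m/N}\le T .
\]
Proposition \ref{PRO_slow} gives $b_\epsilon(T)\le CS_m/T^2$. Since $T\ge1$ and $\lambda_m$ is isolated in $\Lambda$, we have $S_m/T^2\le C\cN_m(T)$.

Finally, if $T<T_1$, put $T'=\min(T,1/|\lambda_m-\lambda_n|)$. Then $\cN_m(T')\le(T/T')^2\cN_m(T)\le C\cN_m(T)$, and we apply Theorem \ref{THE_fast} at time $T'$.
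\end{proof}

\begin{proof}[Proof of Corollary \ref{COR_vanishing}]
Fix $T>0$. The terms of $\cN_m^{(d)}(T)$ tend to zero as $k\to\infty$, so $\cN_m^{(d)}(T)=o(d)$ and Theorem \ref{THE_tradeoff} applies for large $d$. It gives $b_\epsilon^{(d)}(T)\le CS_m^{(d)}/T^2$. If $b_d/S_m^{(d)}\to\infty$, then $\tau_\epsilon^{(d)}(b_d)\le T$ for large $d$.

Conversely, suppose that $\tau^{(d)}_\epsilon(b_d)\to0$. For every $T$, we have $b_d+1\ge\cN_m^{(d)}(T)/5$ for large $d$. If $S_m^{(d)}\to\infty$, then $\cN^{(d)}_m(T)\sim S_m^{(d)}/T^2$, so $\liminf_d b_d/S_m^{(d)}\ge1/(5T^2)$ for every $T$. If $S_m^{(d)}$ is bounded, we use that $\lim_d\cN_m^{(d)}(T)\to\infty$ as $T\to0$, which gives $b_d\to\infty$.
\end{proof}

\section{Concluding Discussion}\label{SEC_discussion}

\paragraph{Summary of the protocols.}
Under Assumption \ref{ASS_discrete}, and for $\cN_m(T)\le cd$, the three protocols cover the following ranges, up to constants.
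\begin{center}
\begin{tabular}{lll}
\toprule
Time & Bits & Potential\\
\midrule
$T\gtrsim\sqrt{S_m}$ & $0$ & adiabatic sweep on one vertex\\
$1\lesssim T\lesssim\sqrt{S_m}$ & $S_m/T^2$ & two constant pulses on selected vertices\\
$T\lesssim1$ & $\cN_m(T)$ & one constant pulse on selected vertices\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{What is not proved.}
The upper bounds use the eigenvalues of $B$ and fields of unrestricted amplitude. The lower bounds need neither. We have not determined the optimal dependence on $\epsilon$, nor the information cost when $\cN_m(T)$ exceeds a small multiple of $d$. For non-adjacent levels and $T|\lambda_m-\lambda_n|>1$, our constant depends on $\Lambda,m,n$, and we do not know whether it can be made uniform.

\paragraph{Physical interpretation.}
The bounds of \cite{CM} are governed by the spectral variance, which is dominated by the highest levels. The information cost is governed by the inverse squared distances to the two levels involved. Adding levels can only increase $\cN_m(T)$, so it never weakens the speed limit of Theorem \ref{THE_limit}. For the transfers studied here, a larger Hilbert space permits faster control because it lets the controller make use of more information about the system.

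\end{document}
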